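# Retrocausal Capacity of a Quantum Channel: A Short and Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ji, Lloyd, and Wilde expressed the quantum and classical capacities of a noisy postselected closed timelike curve in terms of its max-information and Doeblin information. We give a shorter, self-contained proof of their exact one-shot formulas, for every error tolerance in $(0,1)$, and of their asymptotic formulas. It covers every nonzero completely positive map between finite-dimensional systems. The key observation is that any strategy, conditioned on passing or on failing a test of correct transmission, is an ordinary quantum channel. The coding problem then reduces, for both kinds of message at once, to maximizing and minimizing one linear function over channels. A single differentiation identifies the two extrema with the two information measures.

---

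***Introduction***—Some solutions of Einstein's equations contain closed timelike curves [1]. In the postselected model (P-CTC) [2], travel along such a curve is quantum teleportation [3] conditioned on the outcome that needs no correction. Ji, Lloyd, and Wilde [4] determined exactly how much information a noisy P-CTC can carry into the past.

Their converse bounds the noise from above and below by multiples of replacement maps, one of which need not be positive. It propagates both operator inequalities around the causal loop, using a lemma about loops through replacement maps. Their achievability proof invokes two semidefinite-programming duality theorems [5,6], and their asymptotic analysis imports additivity properties from the same sources. The argument is carried out once for quantum messages and again for classical ones.

In this paper, we decompose the *strategy* instead of bounding the noise. An exact identity takes the place of the two operator estimates and the replacement-map lemma, and it serves both kinds of message. The optimal error is then known before any information measure appears. The results imported from Refs. [5,6] all follow from one short variational calculation, so no duality or separation theorem is needed. Beyond linear algebra and calculus, we use only Choi's criterion for complete positivity and Fekete's lemma.

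Several ingredients come from earlier work. The optimal strategy and the test states are those of Ref. [4], which builds on Ref. [7]. The statement of our Lemma 1 is due to Refs. [5,6]. The normalization behind our converse is known for forward-in-time nonsignaling codes, where Leung and Matthews derive it after twirling [8, Eq. (34)], following the classical analysis of Ref. [9]. Our variational step recovers the channel version [10, Sec. 4.1] of the Holevo–Yuen–Kennedy–Lax conditions [11,12]. For measurements, obtaining these conditions by perturbing an optimizer is a known technique [13]. Our contribution is the reduction of retrocausal strategies to pairs of channels, and the short proof that results.

***Noisy P-CTCs***—All systems are finite dimensional, and logarithms are binary. We write $\Phi$ for the standard maximally entangled state and $\pi$ for the maximally mixed state. A noisy P-CTC from a future system $A$ to a past system $B$ is specified by a completely positive map $\mathcal N_{A\to B}$. It need not preserve the trace, but it must be nonzero for the model to be defined. Its Choi operator is
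$$J_{A'B}:=d_A\,\mathcal N_{A\to B}[\Phi_{A'A}].$$

To close a process into a loop, one feeds it the $B$ part of $J$, projects its output $A$ together with $A'$ onto $\Phi$, and renormalizes. For a channel $\mathcal K_{B\to A}$, the result before renormalization is a nonnegative number, which we call its *weight*:
$$w(\mathcal K):=d_A\operatorname{Tr}\big[\Phi_{A'A}\,\mathcal K_{B\to A}[J_{A'B}]\big].\tag{1}$$
Let $w_{\max}$ and $w_{\min}$ be the extreme values of $w$ on the compact set of channels from $B$ to $A$. We have $w_{\max}>0$, because the channel with constant output $\pi$ has weight $\operatorname{Tr}J/d_A$.

***Retrocausal communication***—The setting is that of Ref. [4]. A *strategy* consists of two channels. The receiver, in the past, applies $\mathcal D_{B\to\widehat ML}$ and stores $L$, whose dimension is arbitrary. The sender, in the future, applies $\mathcal E_{ML\to A}$. The message system $M$ and the output system $\widehat M$ both have dimension $d$. For an input $\xi_{RM}$ with reference system $R$, the unnormalized output on $R\widehat M$ is
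$$\Lambda[\xi]:=d_A\operatorname{Tr}_{A'A}\Big[\Phi_{A'A}\,\mathcal E\big[\xi_{RM}\otimes\mathcal D[J_{A'B}]\big]\Big].\tag{2}$$
The actual output is $\Lambda[\xi]/\operatorname{Tr}\Lambda[\xi]$, so the factors $d_A$ are only a convenience.

***Retrocausal capacity***—A *quantum message* is a pure state $\psi_{RM}$, with $R$ arbitrary. A *classical message* is a basis state $\psi=|m\rangle\langle m|_M$, with $R$ trivial. For either kind, the *error* of a strategy is
$$e:=\sup_\psi\frac{\operatorname{Tr}\big[(\mathbb 1-\psi_{R\widehat M})\,\Lambda[\psi]\big]}{\operatorname{Tr}\Lambda[\psi]}.\tag{3}$$
Only strategies for which these denominators are nonzero are admitted (see Remark 1).

The one-shot capacities $Q^\varepsilon_{\rm retro}(\mathcal N)$ and $C^\varepsilon_{\rm retro}(\mathcal N)$ are the suprema of $\log d$ over strategies with $e\le\varepsilon$, for quantum and classical messages respectively. The asymptotic quantum capacity is
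$$Q_{\rm retro}(\mathcal N):=\inf_{\varepsilon\in(0,1)}\liminf_{n\to\infty}\tfrac1nQ^\varepsilon_{\rm retro}(\mathcal N^{\otimes n}),$$
and $C_{\rm retro}(\mathcal N)$ is defined in the same way.

***Main result***—The max-information and the Doeblin information are
$$I_{\max}(\mathcal N):=\inf_{\lambda,\sigma}\{\log\lambda:\ \mathcal N[\Phi_{A'A}]\le\lambda\,\pi_{A'}\otimes\sigma_B\},\tag{4}$$
$$I_{\rm doe}(\mathcal N):=\inf_{\lambda,\tau}\{\log\lambda:\ \pi_{A'}\otimes\tau_B\le\lambda\,\mathcal N[\Phi_{A'A}]\}.\tag{5}$$
Here $\lambda$ is real, $\sigma$ is a state, $\tau$ is Hermitian with unit trace, and $\inf\emptyset=\infty$.

The theorem of Ref. [4] states that, for every such $\mathcal N$ and every $\varepsilon\in(0,1)$,
$$Q^\varepsilon_{\rm retro}(\mathcal N)=\log\left\lfloor\sqrt{\frac{\varepsilon}{1-\varepsilon}\,2^{I_{\max}(\mathcal N)+I_{\rm doe}(\mathcal N)}+1}\right\rfloor,\tag{6}$$
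$$C^\varepsilon_{\rm retro}(\mathcal N)=\log\left\lfloor\frac{\varepsilon}{1-\varepsilon}\,2^{I_{\max}(\mathcal N)+I_{\rm doe}(\mathcal N)}+1\right\rfloor.\tag{7}$$
Moreover, with $I^\infty_{\rm doe}(\mathcal N):=\lim_n\frac1nI_{\rm doe}(\mathcal N^{\otimes n})$,
$$2Q_{\rm retro}(\mathcal N)=C_{\rm retro}(\mathcal N)=I_{\max}(\mathcal N)+I^\infty_{\rm doe}(\mathcal N).\tag{8}$$
Infinite values are allowed. The Supplemental Material below proves all three formulas.

***Optimal strategy***—The idea of the proof is Bayes' rule. Give the sender half of a maximally entangled state (or a uniformly random symbol), and test whether the receiver's output matches the other half. Before the loop is closed, the sender cannot influence the receiver. The test therefore passes with probability $p=1/d^2$ (or $p=1/d$), *whatever state enters at $B$*.

Because this probability does not depend on the input, conditioning on passing gives a channel $\mathcal K_0$ from $B$ to $A$. Conditioning on failing gives another channel $\mathcal K_1$. Closing the loop multiplies the two prior probabilities by the weights of these channels, so the posterior probability of failure is
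$$f(\mathcal K_0,\mathcal K_1):=\frac{(1-p)\,w(\mathcal K_1)}{p\,w(\mathcal K_0)+(1-p)\,w(\mathcal K_1)}.\tag{9}$$
The amplified probabilistic teleportation of Ref. [4] realizes any pair of channels. The best choice is thus a heaviest $\mathcal K_0$ and a lightest $\mathcal K_1$.

***Discussion***—The pair $(\mathcal K_0,\mathcal K_1)$ is extracted from a strategy without reference to $\mathcal N$. Propositions 1 and 2 therefore give more than the capacity formulas. Every strategy with $d\ge2$ can be replaced by a single teleportation strategy that performs at least as well on *every* noisy P-CTC for which the original is admitted. Teleportation thus loses nothing even when the noise is unknown. The construction uses a noiseless memory, and we do not address the noisy-memory question posed in Ref. [4].

---

# Supplemental Material

## I. Notation

The two kinds of message differ only in a projector $P$ and a state $\rho$ on two $d$-dimensional systems, and a number $p$:

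| Messages | $P$ | $\rho$ | $p$ |
|---|---|---|---|
| quantum | $\Phi$ | $P$ | $1/d^2$ |
| classical | $\sum_m\lvert mm\rangle\langle mm\rvert$ | $P/d$ | $1/d$ |

Put $(P_0,P_1):=(P,\mathbb 1-P)$ and $(p_0,p_1):=(p,1-p)$. In both rows, the marginals of $\rho$ equal $\pi$ and the partial traces of $P$ equal $pd\,\mathbb 1$. Hence, for every operator $Z$ and $k\in\{0,1\}$,
$$\operatorname{Tr}[P_k(\pi\otimes Z)]=p_k\operatorname{Tr}Z.\tag{S1}$$
For every message $\psi$ of the corresponding kind, we also have
$$\operatorname{Tr}_{ML_1}\big[P_{ML_1}(\psi_{RM}\otimes\rho_{L_1\widehat M})\big]=p\,\psi_{R\widehat M}.\tag{S2}$$
In the quantum case this follows from $\langle\Phi|_{ML_1}\big(|m\rangle_M|\Phi\rangle_{L_1\widehat M}\big)=|m\rangle_{\widehat M}/d$. In the classical case, $P$ selects the one term of $\rho$ that agrees with the message.

We use two textbook facts.

* **Choi's criterion** [14]. The assignment $\mathcal G\mapsto d_A\mathcal G[\Phi_{A'A}]$ is a bijection from completely positive maps $\mathcal G_{A\to B}$ onto positive semidefinite operators on $A'B$.
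* **Fekete's lemma** [15]. If real numbers $s_n$ satisfy $s_{n+m}\ge s_n+s_m$, then $s_n/n$ converges in $(-\infty,\infty]$.

## II. Max-information and Doeblin information

The next statement is due to Refs. [5,6]. We prove both halves at once.

**Lemma 1 (Extreme weights).** *For a nonzero completely positive map $\mathcal N$, with $Y$ ranging over Hermitian operators on $B$,*
$$w_{\max}=\min\{\operatorname{Tr}Y:\ J\le\mathbb 1\otimes Y\}=2^{I_{\max}(\mathcal N)},\tag{S3}$$
$$w_{\min}=\max\{\operatorname{Tr}Y:\ \mathbb 1\otimes Y\le J\}=2^{-I_{\rm doe}(\mathcal N)}.\tag{S4}$$

*Proof.* Write $w(\mathcal K)=\operatorname{Tr}[JX]$ with $X:=d_A\mathcal K^\dagger[\Phi_{A'A}]$. A map is a channel exactly when its adjoint is completely positive and unital. By Choi's criterion, $X$ therefore ranges over the compact set
$$\mathscr X:=\{X_{A'B}\ge0:\ \operatorname{Tr}_{A'}X=\mathbb 1_B\}.$$

We claim that every Hermitian $H_{A'B}$ satisfies
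$$\max_{X\in\mathscr X}\operatorname{Tr}[HX]=\min\{\operatorname{Tr}Y:\ H\le\mathbb 1\otimes Y\}.\tag{S5}$$
Any feasible $X$ and $Y$ obey $\operatorname{Tr}[HX]\le\operatorname{Tr}[(\mathbb 1\otimes Y)X]=\operatorname{Tr}Y$. To reach equality, take a maximizer $X$ and set
$$Y:=\tfrac12\operatorname{Tr}_{A'}[HX+XH],$$
so that $\operatorname{Tr}Y=\operatorname{Tr}[HX]$. For any state $\omega_{A'B}$ and any $t\in[0,1]$, the operator
$$X_t:=\big(\mathbb 1\otimes\sqrt{\mathbb 1-t\omega_B}\big)\,X\,\big(\mathbb 1\otimes\sqrt{\mathbb 1-t\omega_B}\big)+t\,\omega$$
is positive semidefinite, with partial trace $(\mathbb 1-t\omega_B)+t\omega_B=\mathbb 1$. Thus $X_t\in\mathscr X$, and the maximality of $X_0=X$ gives
$$0\ge\frac{\mathrm d}{\mathrm dt}\operatorname{Tr}[HX_t]\Big|_{t=0}=\operatorname{Tr}[H\omega]-\operatorname{Tr}[Y\omega_B]=\operatorname{Tr}[(H-\mathbb 1\otimes Y)\,\omega].$$
Since $\omega$ is arbitrary, $H\le\mathbb 1\otimes Y$, which proves (S5). The choices $H=J$ and $H=-J$ give the first equalities in (S3) and (S4).

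The second equalities are changes of variables. In (4), put $Y=\lambda\sigma$. Every feasible $Y$ in (S3) has this form, since $J\ge0$ and $J\ne0$. In (5), taking the trace forces $\lambda>0$, and $Y=\tau/\lambda$ ranges over the feasible operators in (S4) that have positive trace. There are none exactly when $w_{\min}=0$, and then $I_{\rm doe}=\infty$. ∎

## III. Retrocausal quantum and classical capacities

**Theorem 1 (One-shot capacities [4]).** *Equations (6) and (7) hold for every nonzero completely positive map $\mathcal N$ between finite-dimensional systems and every $\varepsilon\in(0,1)$.*

Fix either kind of message. We show that optimizing the error over strategies is the same as optimizing the function $f$ of (9) over pairs of channels.

### A. Converse bound

**Proposition 1 (From a strategy to two channels).** *Every strategy with $d\ge2$ determines channels $\mathcal K_0,\mathcal K_1$ from $B$ to $A$, independent of $\mathcal N$, such that $e\ge f(\mathcal K_0,\mathcal K_1)$ whenever the strategy is admitted.*

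*Proof.* Take $R\cong M$, let $P_k$ act on $R\widehat M$, and define the completely positive maps
$$\mathcal K_k[Z_B]:=\frac1{p_k}\operatorname{Tr}_{R\widehat M}\Big[P_k\,\mathcal E\big[\rho_{RM}\otimes\mathcal D[Z_B]\big]\Big],\qquad k\in\{0,1\}.$$
They are channels: since $\mathcal E$ and $\mathcal D$ preserve the trace, (S1) gives
$$\operatorname{Tr}\mathcal K_k[Z]=\frac1{p_k}\operatorname{Tr}\big[P_k\,(\pi_R\otimes\operatorname{Tr}_L\mathcal D[Z])\big]=\operatorname{Tr}Z.$$
Substituting $\mathcal K_k$ into (1) and comparing with (2) yields the identity
$$\operatorname{Tr}\big[P_k\Lambda[\rho]\big]=p_k\,w(\mathcal K_k).\tag{S6}$$

By (3), every message obeys $\operatorname{Tr}[(\mathbb 1-\psi)\Lambda[\psi]]\le e\operatorname{Tr}\Lambda[\psi]$. Take $\psi=\Phi$ in the quantum case, and average over the $d$ messages in the classical case. Either way, $\operatorname{Tr}\Lambda[\rho]>0$ and
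$$e\ge\frac{\operatorname{Tr}[P_1\Lambda[\rho]]}{\operatorname{Tr}\Lambda[\rho]}=f(\mathcal K_0,\mathcal K_1),$$
where the equality follows from (S6). ∎

### B. Achievability

**Strategy 1 (Amplified probabilistic teleportation [4]).** Let $\mathcal K_0,\mathcal K_1$ be channels from $B$ to $A$.

* **Encoding.** The sender measures $ML_1$ with $\{P_0,P_1\}$ and, on outcome $k$, applies $\mathcal K_k$ to the stored system $B$.
* **Decoding.** The receiver prepares $\rho_{L_1\widehat M}$, outputs $\widehat M$, and stores $L=L_1B$.

**Proposition 2 (From two channels to a strategy).** *If the denominator in (9) is positive, then Strategy 1 is admitted and has $e\le f(\mathcal K_0,\mathcal K_1)$.*

*Proof.* The measurement and the channels act on different systems, so (2) factorizes on each outcome:
$$\Lambda[\psi]=w(\mathcal K_0)\,\theta_0+w(\mathcal K_1)\,\theta_1,\qquad\theta_k:=\operatorname{Tr}_{ML_1}[P_k(\psi\otimes\rho)]\ge0.$$
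By (S2), $\theta_0=p\psi$, and hence $\operatorname{Tr}\theta_1=1-p$. The denominator in (3) therefore equals that in (9). The numerator in (3) receives nothing from $\theta_0$, so it is at most $(1-p)\,w(\mathcal K_1)$. ∎

*Proof of Theorem 1.* The function $f$ is smallest when $w(\mathcal K_0)=w_{\max}>0$ and $w(\mathcal K_1)=w_{\min}$. By the two propositions, the least error in dimension $d$ is attained and equals
$$e^\star=\frac{1/p-1}{\kappa+1/p-1},\qquad\kappa:=\frac{w_{\max}}{w_{\min}}\in[1,\infty].\tag{S7}$$
For $d=1$ this follows from Proposition 2 alone. Consequently, error at most $\varepsilon$ is achievable exactly when
$$\frac1p\le\frac{\varepsilon}{1-\varepsilon}\,\kappa+1.$$
Here $1/p$ is $d^2$ or $d$, and Lemma 1 gives $\kappa=2^{I_{\max}(\mathcal N)+I_{\rm doe}(\mathcal N)}$. Taking the supremum over integers $d$ proves (6) and (7). ∎

**Remark 1 (Vanishing denominators).** The number $\operatorname{Tr}\Lambda[\psi]$ is the weight of the channel $Z\mapsto\operatorname{Tr}_{R\widehat M}\mathcal E[\psi\otimes\mathcal D[Z]]$, so it can vanish only if $w_{\min}=0$. In that case an admitted strategy already achieves zero error for every $d$. The convention following (3) therefore has no effect on the capacities.

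### C. Asymptotics

**Theorem 2 (Asymptotic capacities [4]).** *Under the assumptions of Theorem 1, the limit $I^\infty_{\rm doe}(\mathcal N)$ exists in $(-\infty,\infty]$, and*
$$\lim_{n\to\infty}\frac2nQ^\varepsilon_{\rm retro}(\mathcal N^{\otimes n})=\lim_{n\to\infty}\frac1nC^\varepsilon_{\rm retro}(\mathcal N^{\otimes n})=I_{\max}(\mathcal N)+I^\infty_{\rm doe}(\mathcal N).$$
*In particular, (8) holds.*

*Proof.* Let a superscript $(n)$ refer to $\mathcal N^{\otimes n}$. Weights multiply on product channels, so
$$w^{(n)}_{\max}\ge(w_{\max})^n,\qquad w^{(n+m)}_{\min}\le w^{(n)}_{\min}\,w^{(m)}_{\min}.$$
The first inequality is an equality by (S3), because $0\le J\le\mathbb 1\otimes Y$ implies $J^{\otimes n}\le\mathbb 1\otimes Y^{\otimes n}$.

If some $w^{(n)}_{\min}$ vanishes, then so do all later ones, and every limit in the statement is infinite. Otherwise, (S4) and Fekete's lemma show that $I^\infty_{\rm doe}(\mathcal N)$ exists, and
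$$\tfrac1n\log\kappa^{(n)}\longrightarrow I_{\max}(\mathcal N)+I^\infty_{\rm doe}(\mathcal N).$$
For $\kappa\ge1$, the number $\frac{\varepsilon}{1-\varepsilon}\kappa+1$ lies between $\varepsilon\kappa$ and $\kappa/(1-\varepsilon)$. Also, $y/2\le\lfloor y\rfloor\le y$ for $y\ge1$. By Theorem 1, both $2Q^\varepsilon_{\rm retro}(\mathcal N^{\otimes n})$ and $C^\varepsilon_{\rm retro}(\mathcal N^{\otimes n})$ thus differ from $\log\kappa^{(n)}$ by at most a constant depending only on $\varepsilon$. Dividing by $n$ finishes the proof. ∎

**Remark 2 (Error exponent and strong-converse exponent).** The exponents found in Ref. [4] can also be read off from (S7) at every rate $r>0$. Since $e^\star$ is nondecreasing in $d$, take $d=\lceil2^{nr}\rceil$ for $\mathcal N^{\otimes n}$. Then $\frac1n\log(1/p-1)\to\nu r$, with $\nu=2$ for quantum messages and $\nu=1$ for classical ones. Hence
$$-\tfrac1n\log e^\star\to\max\{0,\,C_{\rm retro}(\mathcal N)-\nu r\},\qquad-\tfrac1n\log(1-e^\star)\to\max\{0,\,\nu r-C_{\rm retro}(\mathcal N)\}.$$
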